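# A short proof of asymptotic normality for Cox regression with missing failure indicators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Gijbels, Lin and Ying on the asymptotic normality and optimal weighting of their Cox regression estimators for data with missing failure indicators. The estimating function is written as a combination of a monotone score and a term which has mean zero given the full data. Its linearization is then controlled by a single mean squared error, which vanishes by bounded convergence. No tightness argument, martingale central limit theorem or large-sample result for the Cox model is needed. The proof covers the whole time axis, bounded time-varying covariates and estimated weight matrices, and it shows that the root is unique in the entire parameter space with probability tending to one. The method also gives the limits of the score processes and a corrected variance formula for missing causes of failure.

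## 1. Introduction

Let $T_i$, $C_i$ and $Z_i(\cdot)$ be the failure time, censoring time and $p$-dimensional covariate process of the $i$th of $n$ independent and identically distributed subjects. Put $X_i=T_i\wedge C_i$, $\delta_i=1_{(T_i\le C_i)}$ and $Y_i(t)=1_{(X_i\ge t)}$. We call $(X_i,\delta_i,Z_i)$ $(i=1,\dots,n)$ the *full data*. Censoring is independent given the covariates, and $T_i$ follows the Cox model [3] with hazard $e^{\beta_0'Z_i(t)}\lambda_0(t)$. The partial likelihood score is $\sum_i\delta_iR_i(\beta)$, where

$$
R_i(\beta)=Z_i(X_i)-\bar Z(\beta,X_i),\qquad 
\bar Z(\beta,t)=\frac{\sum_jY_j(t)e^{\beta'Z_j(t)}Z_j(t)}{\sum_jY_j(t)e^{\beta'Z_j(t)}} .
$$

Thus $R_i$ is Schoenfeld's residual [14], evaluated here for censored subjects as well.

Suppose that $\delta_i$ is recorded only when $\xi_i=1$, where the $\xi_i$ are i.i.d. Bernoulli variables with mean $\rho\in(0,1]$, independent of the full data. Gijbels, Lin and Ying [6] call this Type I missingness. With $\hat\rho=n^{-1}\sum_i\xi_i$, their estimating functions are

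$$
S_1(\beta)=\sum_i\xi_i\delta_iR_i(\beta),\qquad
S_2(\beta)=\sum_i\Big\{1-\xi_i-\frac{1-\hat\rho}{\hat\rho}\,\xi_i(1-\delta_i)\Big\}R_i(\beta).
\tag{1.1}
$$

Their main result, Theorem 2.3 of [6], gives the limiting normal law of a root of $S_1+DS_2$ and identifies the best matrix $D$.

The proof in [6] first establishes weak convergence of two score processes. That step uses the martingale limit theory of [1], a separate treatment of tightness at infinity, and moment criteria for the tightness of two further processes. Consistency is then derived from a bound on the total variation of $\bar Z(\beta,\cdot)$. We know of no other proof of the theorem. Different estimators for missing failure indicators are studied in [11, 12] and recently in [7], which treats time-independent covariates on a bounded time interval. A general theory of weighted estimating equations is available in [2], but it takes consistency and Donsker conditions as hypotheses.

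Our proof rests on two observations. First, $S_2$ is a combination of $S_1$ and $\sum_i(\xi_i-\hat\rho)R_i$. Second, the residuals do not involve the $\xi_i$. Consequently, the errors made in replacing $\bar Z$ by its limit are sums of orthogonal terms, and it is enough to know that *one* residual converges in mean square.

The individual devices are familiar. Augmenting a weighted score by a term of mean zero is the approach of [13], used for missing indicators in [7, 11]. Separating the full-data score from a sampling term is standard for two-phase designs [2, 15]. The martingale form of the score and the use of concavity come from [1], and [9] simplifies Cox asymptotics by means of convexity and dominated convergence. We also use an inverse function argument as in [5], a counting argument in the manner of [17], and the covariance criterion for optimal estimating functions [8].

Section 2 contains the complete proof of the main theorem and of its adaptive version. The next two sections are by-products, and the proof does not depend on them. Section 3 recovers the process limits of [6], and Section 4 treats missing causes of failure. Some comments follow in Section 5.

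## 2. Regression estimators under Type I missingness

We write $|\cdot|$ for the Euclidean or operator norm, $x^{\otimes2}=xx'$, and a dot for differentiation in $\beta$. Integrals are over $[0,\infty)$, and $0/0=0$. The event $\hat\rho=0$ has probability tending to zero and is ignored. The following condition is weaker than the uniformly bounded variation assumed in [6].

*Boundedness condition.* There is a constant $K>0$ such that $|Z_i(t)|\le K$ for all $i$ and $t$.

Put $r_i(t)=Y_i(t)e^{\beta_0'Z_i(t)}$. As in [1, 6], the model means that, in the full-data filtration, the $Z_i$ are predictable and

$$
M_i(t)=\delta_i1_{(X_i\le t)}-\int_0^tr_i(s)\lambda_0(s)\,ds
$$

are orthogonal martingales. We need only the elementary moment formulas [4, Chapter 2]: for bounded predictable $h_i$,

$$
E\int h_i\,dM_i=0,\qquad 
E\Big(\sum_i\int h_i\,dM_i\Big)^{\otimes2}=\sum_iE\{\delta_ih_i(X_i)^{\otimes2}\}.
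\tag{2.1}
$$

The matrix $H_i(\beta)=-\dot R_i(\beta)$ is the covariance matrix of the vectors $Z_j(X_i)$ under weights proportional to $Y_j(X_i)e^{\beta'Z_j(X_i)}$. Its directional derivatives are third central moments under the same weights. Hence

$$
|R_i(\beta)|\le2K,\qquad 0\le H_i(\beta)\le K^2I,\qquad |H_i(\beta)-H_i(\gamma)|\le8K^3|\beta-\gamma|.
\tag{2.2}
$$

The population counterparts are

$$
\bar z(t)=\frac{E\{r_1(t)Z_1(t)\}}{Er_1(t)},\qquad 
v(t)=\frac{E[r_1(t)\{Z_1(t)-\bar z(t)\}^{\otimes2}]}{Er_1(t)},\qquad 
W_i=Z_i(X_i)-\bar z(X_i).
$$

Define

$$
V=E(\delta_1W_1^{\otimes2}),\qquad V_{CZ}=\operatorname{Var}\{(1-\delta_1)W_1\},\qquad V_2=(1-\rho)(V+\rho^{-1}V_{CZ}).
$$

The first formula in (2.1) says that $E\{\delta_1h_1(X_1)\}=\int E(r_1h_1)\lambda_0\,dt$. Applying it to $Z_1-\bar z$, $(Z_1-\bar z)^{\otimes2}$ and $v$ gives

$$
E(\delta_1W_1)=0,\qquad E\{\delta_1v(X_1)\}=V.
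\tag{2.3}
$$

Finally, comparing the coefficients of $R_i$ in (1.1) yields the basic identity

$$
\hat\rho\,S_2(\beta)=(1-\hat\rho)S_1(\beta)-Q(\beta),\qquad Q(\beta)=\sum_i(\xi_i-\hat\rho)R_i(\beta).
\tag{2.4}
$$

Two lemmas are proved from first principles at the end of the section. Lemma 1 says that $R_i$ and $H_i$ approach $W_i$ and $v(X_i)$. Lemma 2 says that $Q$ is $o_p(n)$ uniformly in $\beta$.

**Theorem 2.1.** *The vectors $n^{-1/2}S_1(\beta_0)$ and $n^{-1/2}S_2(\beta_0)$ converge jointly in distribution to independent $\mathcal N(0,\rho V)$ and $\mathcal N(0,V_2)$ vectors.*

*Proof.* Suppress the argument $\beta_0$. Let $\mu=EW_1$ and $\Delta_i=R_i-W_i=(\bar z-\bar Z)(X_i)$, and introduce the i.i.d. mean-zero pairs

$$
\eta_i=\rho\int(Z_i-\bar z)\,dM_i+(\xi_i-\rho)\delta_iW_i,\qquad q_i=(\xi_i-\rho)(W_i-\mu).
$$

Since $\sum_ir_i(Z_i-\bar Z)=0$, we have $\sum_i\delta_iR_i=\sum_i\int(Z_i-\bar Z)\,dM_i$. Together with $\sum_i(\xi_i-\hat\rho)=0$, this gives the exact formulas

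$$
S_1-\sum_i\eta_i=\rho\sum_i\int(\bar z-\bar Z)\,dM_i+\sum_i(\xi_i-\rho)\delta_i\Delta_i,
\tag{2.5}
$$

$$
Q-\sum_iq_i=\sum_i(\xi_i-\rho)\Delta_i-(\hat\rho-\rho)\sum_i(R_i-\mu).
\tag{2.6}
$$

Of the four terms on the right, each of the first three has mean squared norm at most $nE|\Delta_1|^2$. For the first, this is (2.1). For the other two, the cross products vanish on conditioning on the full data. By Lemma 1(i), these three terms are $o_p(n^{1/2})$. The fourth is $O_p(n^{-1/2})\,o_p(n)$, by Lemma 1(ii) and the law of large numbers.

It follows from (2.4) that

$$
S_1=\sum_i\eta_i+o_p(n^{1/2}),\qquad S_2=\sum_i\zeta_i+o_p(n^{1/2}),\qquad \zeta_i=\rho^{-1}\{(1-\rho)\eta_i-q_i\}.
$$

Now $\xi_1-\rho$ is centered and independent of the full data. Also $\operatorname{Var}(W_1)=V+V_{CZ}$, because $E(\delta_1W_1)=0$ and $\delta_1(1-\delta_1)=0$. Thus (2.1) and (2.3) give

$$
E\eta_1^{\otimes2}=\rho^2V+\rho(1-\rho)V=\rho V,\qquad 
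E\eta_1q_1'=\rho(1-\rho)V,\qquad 
Eq_1^{\otimes2}=\rho(1-\rho)(V+V_{CZ}).
\tag{2.7}
$$

Therefore $E\eta_1\zeta_1'=0$ and $E\zeta_1^{\otimes2}=\rho^{-1}(1-\rho)\{V+V_{CZ}-(1-\rho)V\}=V_2$. The central limit theorem for i.i.d. vectors completes the proof. □

We come to the main theorem. For a $p\times p$ matrix $D$, put $J(D)=\rho V+(1-\rho)DV$. When $J(D)$ is nonsingular, put

$$
\Sigma(D)=J(D)^{-1}(\rho V+DV_2D')\{J(D)'\}^{-1}.
$$

**Theorem 2.2.** *Let $J(D)$ be nonsingular, and let $D_n$ be possibly random matrices with $D_n\xrightarrow{p}D$.*

(i) *With probability tending to one, the equation $S_1(\beta)+D_nS_2(\beta)=0$ has exactly one solution $\hat\beta$ in $\mathbb R^p$. Moreover, $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma(D))$.*

(ii) *If $\rho<1$, then $D^*=(1-\rho)VV_2^{-1}$ satisfies*

$$
\Sigma(D^*)=\{\rho V+(1-\rho)^2VV_2^{-1}V\}^{-1},
$$

*and $\Sigma(D)-\Sigma(D^*)$ is nonnegative definite.*

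**Remarks.** (1) By (2.3) and Lemma 1, $V$ is the limit of the normalized full-data information $n^{-1}\sum_i\delta_iH_i(\beta_0)$, so it is the matrix $V$ of [6]. Theorem 2.3 of [6] is therefore the case $D_n=D$. If $\rho=1$, then $S_2=0$ and there is no weight to choose.

(2) The function $S_1+DS_2$ need not be monotone. The consistency argument in [6] gives uniform approximation on compact sets, which does not by itself exclude roots drifting to infinity. Lemma 2 is used only to exclude roots away from $\beta_0$. The existence, local uniqueness and asymptotic normality of a consistent root need only Lemma 1.

To estimate the weight as in [6], let $\hat V(\beta)=(n\hat\rho)^{-1}\sum_i\xi_i\delta_iH_i(\beta)$. Let $\hat V_{CZ}(\beta)$ be the empirical covariance matrix of the vectors $(1-\delta_i)R_i(\beta)$ with $\xi_i=1$, and put $\hat V_2=(1-\hat\rho)(\hat V+\hat\rho^{-1}\hat V_{CZ})$.

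**Corollary 1.** *Let $V$ be nonsingular and $\rho<1$. Let $\tilde\beta$ be the root of $S_1$, let $\hat D^*=(1-\hat\rho)\hat V(\tilde\beta)\hat V_2(\tilde\beta)^{-1}$, and let $\hat\beta^*$ be the root of $S_1+\hat D^*S_2$. Then $n^{1/2}(\hat\beta^*-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma(D^*))$. Substituting $\hat\rho$, $\hat V(\hat\beta^*)$ and $\hat V_2(\hat\beta^*)$ in $\Sigma(D^*)$ gives a consistent estimator of this matrix.*

*Proof of Theorem 2.2.* Write $J=J(D)$, $U=n^{-1}(S_1+D_nS_2)$ and $B_n=\hat\rho I+(1-\hat\rho)D_n$. By (2.4),

$$
n\hat\rho\,U=B_nS_1-D_nQ.
\tag{2.8}
$$

Here $B_n\xrightarrow{p}B=\rho I+(1-\rho)D$. Since $J=BV$, the matrix $B$ is nonsingular and $V$ is positive definite. Lemma 1(ii), (2.3) and the law of large numbers give

$$
-n^{-1}\dot S_1(\beta_0)=n^{-1}\sum_i\xi_i\delta_iH_i(\beta_0)\xrightarrow{p}\rho V,\qquad
-n^{-1}\dot Q(\beta_0)=n^{-1}\sum_i(\xi_i-\hat\rho)H_i(\beta_0)\xrightarrow{p}0.
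$$

Hence $-\dot U(\beta_0)\xrightarrow{p}J$. By (2.2), both $n^{-1}\dot S_1$ and $n^{-1}\dot Q$ are Lipschitz with constant $8K^3$. So there are constants $\epsilon,c>0$ such that, with probability tending to one,

$$
|I+J^{-1}\dot U(\beta)|\le\tfrac12\quad\text{and}\quad-\dot S_1(\beta)\ge ncI\qquad\text{for all }|\beta-\beta_0|\le\epsilon.
\tag{2.9}
$$

By Theorem 2.1, we may also assume that $|J^{-1}U(\beta_0)|\le\epsilon/2$.

On this event, $\beta\mapsto\beta+J^{-1}U(\beta)$ is a contraction of the ball in (2.9) into itself. Thus $U$ has exactly one root $\hat\beta$ in the ball, and $|\hat\beta-\beta_0|\le2|J^{-1}U(\beta_0)|=O_p(n^{-1/2})$. Taylor's formula then gives

$$
n^{1/2}(\hat\beta-\beta_0)=J^{-1}n^{1/2}U(\beta_0)+o_p(1),
$$

which converges in distribution to $\mathcal N(0,\Sigma(D))$ by Theorem 2.1.

A point outside the ball has the form $\beta=\beta_0+tu$ with $|u|=1$ and $t>\epsilon$. Since $-\dot S_1\ge0$ everywhere, integration along the ray and (2.9) give

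$$
|S_1(\beta)|\ge-u'S_1(\beta)\ge nc\epsilon-|S_1(\beta_0)|=n\{c\epsilon-o_p(1)\}.
$$

At any root of $U$, however, (2.8) and Lemma 2 give $|S_1(\beta)|\le|B_n^{-1}D_n|\sup_\gamma|Q(\gamma)|=o_p(n)$. Neither bound depends on $\beta$. Hence, with probability tending to one, there is no root outside the ball. This proves (i).

For (ii), note that $V_2$ and $J(D^*)=\rho V+(1-\rho)^2VV_2^{-1}V$ are symmetric and positive definite. The vector $\psi_D=J(D)^{-1}(\eta_1+D\zeta_1)$ has covariance matrix $\Sigma(D)$. Because $\rho V+DV_2(D^*)'=J(D)$,

$$
E(\psi_D\psi_{D^*}')=J(D^*)^{-1}
$$

whenever $J(D)$ is nonsingular. Taking $D=D^*$ gives $\Sigma(D^*)=J(D^*)^{-1}$. For general $D$ it follows that $\Sigma(D)-\Sigma(D^*)=\operatorname{Var}(\psi_D-\psi_{D^*})\ge0$. □

*Proof of Corollary 1.* By Lemma 1(ii), boundedness and the law of large numbers, $\hat V(\beta_n)\xrightarrow{p}V$ and $\hat V_2(\beta_n)\xrightarrow{p}V_2$ whenever $\beta_n\xrightarrow{p}\beta_0$. Theorem 2.2 with $D_n=0$ shows that $\tilde\beta$ is consistent, so $\hat D^*\xrightarrow{p}D^*$. Apply the theorem again with $D_n=\hat D^*$, and then take $\beta_n=\hat\beta^*$. □

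**Lemma 1.** (i) $E|R_1(\beta_0)-W_1|^2\to0$.

(ii) *If $\beta_n\xrightarrow{p}\beta_0$, then $n^{-1}\sum_i\{|R_i(\beta_n)-W_i|+|H_i(\beta_n)-v(X_i)|\}\xrightarrow{p}0$.*

*Proof.* The set $\{t:P(X_1\ge t)=0\}$ is empty or a half-line, and $X_1$ falls in it with probability zero. Condition on the data of subject 1, with $X_1=t$ outside this set. For $k=0,1,2$, the strong law applied to subjects $2,\dots,n$ at the single time $t$ gives

$$
n^{-1}\sum_jr_j(t)Z_j(t)^{\otimes k}\to E\{r_2(t)Z_2(t)^{\otimes k}\},
$$

where $x^{\otimes0}=1$ and $x^{\otimes1}=x$. The limit for $k=0$ is positive. Hence $R_1(\beta_0)\to W_1$ and $H_1(\beta_0)\to v(X_1)$ almost surely. All these quantities are bounded, so both converge in mean square, which proves (i). Symmetry among the subjects and Markov's inequality give (ii) for $\beta_n=\beta_0$. By (2.2), passing to a general $\beta_n$ adds at most $(K^2+8K^3)|\beta_n-\beta_0|$. □

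**Lemma 2.** $\sup_{\beta\in\mathbb R^p}|Q(\beta)|=o_p(n)$.

*Proof.* Let $Q_0=\sum_i(\xi_i-\rho)R_i$. Since $|Q-Q_0|\le2Kn|\hat\rho-\rho|$, it suffices to treat $Q_0$. We condition on the full data.

Given $m$ affine inequalities on $\mathbb R^p$, call two points equivalent if they satisfy the same ones. There are at most $(m+1)^p$ classes. Indeed, the classes are convex, so a new inequality can split only those which meet its boundary hyperplane. The maximal number $f(m,p)$ therefore obeys $f(m,p)\le f(m-1,p)+f(m-1,p-1)$, with $f(0,p)=f(m,0)=1$, and the bound follows by induction.

Apply this to the at most $n^5$ inequalities

$$
\beta'\{Z_j(X_i)-Z_k(X_i)\}\le\log(l/n^2),
$$

where $1\le i\le n$, $1\le l\le n^2$, and $j,k$ are at risk at $X_i$. Let $\beta$ and $\gamma$ be equivalent, and fix $i$. Choose $k$ at risk to maximize $\beta'Z_k(X_i)$, and put $w_j(b)=e^{b'\{Z_j(X_i)-Z_k(X_i)\}}$ for $j$ at risk. Then $w_j(\beta)\in(0,1]$, so equivalence gives $|w_j(\gamma)-w_j(\beta)|\le n^{-2}$. Also $w_k(\gamma)=1$. With sums over the risk set, it follows that

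$$
|R_i(\beta)-R_i(\gamma)|=\frac{\big|\sum_j\{w_j(\gamma)-w_j(\beta)\}\{Z_j(X_i)-\bar Z(\beta,X_i)\}\big|}{\sum_jw_j(\gamma)}\le\frac{2K}{n}.
$$

Thus $Q_0$ varies by at most $2K$ within a class.

At one representative of each class, every coordinate of $Q_0$ is a sum of $n$ independent centered variables with ranges of length at most $2K$. By Hoeffding's inequality [10], such a sum exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2nK^2)}$. Therefore

$$
P\Big\{\sup_\beta|Q_0(\beta)|>p^{1/2}x+2K\Big\}\le2p\,(n^5+1)^p\,e^{-x^2/(2nK^2)} .
$$

The bound does not depend on the full data. Take $x=n^{2/3}$. □

## 3. Score processes under Type I missingness

The process limits in Theorems 2.1 and 2.2 of [6] were not needed above, but they follow from the same identities. Let $S_k(\beta_0,t)$ be the sums in (1.1) restricted to $X_i\le t$, with $\hat\rho$ unchanged. Put $W_i^t=W_i1_{(X_i\le t)}$ and $V(t)=E\{\delta_1(W_1^t)^{\otimes2}\}$.

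We use the central limit theorem for monotone processes [16, Example 2.11.16]. It states that i.i.d. nondecreasing right-continuous processes on $[0,\infty]$, with square-integrable values at both endpoints, satisfy the central limit theorem in the supremum norm.

**Theorem 3.1.** *The processes $n^{-1/2}S_k(\beta_0,\cdot)$ $(k=1,2)$ converge jointly in distribution, in the supremum norm on $[0,\infty]$, to independent centered Gaussian processes. Their covariance functions are $\rho V(s\wedge t)$ and*

$$
(1-\rho)V(s\wedge t)+\rho^{-1}(1-\rho)\operatorname{Cov}\{(1-\delta_1)W_1^s,(1-\delta_1)W_1^t\}.
$$

*Proof.* In the proof of Theorem 2.1, stop the integrals at $t$, multiply $R_i$, $W_i$ and $\Delta_i$ by $1_{(X_i\le t)}$, and replace $\mu$ by $EW_1^t$. Identities (2.4)–(2.6) remain valid.

Each coordinate of $\eta_i(t)$, $q_i(t)$ and $W_i^t$ has square-integrable total variation, because $\int r_i\lambda_0\,dt=\delta_i-M_i(\infty)$ is square integrable. Each is thus a difference of two processes to which the quoted theorem applies.

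The first remainder term is a martingale in $t$. So are the second and third given the full data, since they are partial sums of independent centered vectors taken in the order of the $X_i$. Doob's inequality bounds the mean squared supremum of each by $4nE|\Delta_1|^2=o(n)$. The fourth term is uniformly at most

$$
|\hat\rho-\rho|\Big\{\sum_i|\Delta_i|+\sup_t\Big|\sum_i(W_i^t-EW_1^t)\Big|\Big\}=o_p(n^{1/2}).
$$

Finally, (2.7) holds at a pair of times $(s,t)$ with $V(s\wedge t)$ in place of $V$ and $\operatorname{Cov}\{(1-\delta_1)W_1^s,(1-\delta_1)W_1^t\}$ in place of $V_{CZ}$. This gives the stated covariances and the independence. □

## 4. Regression estimators under Type II missingness

Now let $\delta_i$ indicate an observed failure from any cause, and let $\phi_i$ indicate that the cause is the one of interest. The Cox model is assumed for that cause, so $\phi_i\delta_i$ replaces $\delta_i$ in $M_i$, (2.1) and (2.3). The value of $\delta_i$ is always known. The cause is known only if $\xi_i=1$, where the $\xi_i$ are i.i.d. Bernoulli variables with mean $\tau>0$, independent of everything else. With $\hat\tau=\sum_i\delta_i\xi_i/\sum_i\delta_i$, the estimating functions of [6] are

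$$
S_1^\phi=\sum_i\xi_i\phi_i\delta_iR_i,\qquad 
S_2^\phi=\sum_i\delta_i\Big\{1-\xi_i-\frac{1-\hat\tau}{\hat\tau}\,\xi_i(1-\phi_i)\Big\}R_i .
$$

Assume $\pi=E\delta_1>0$. Put $V^\phi=E(\phi_1\delta_1W_1^{\otimes2})$, $N^\phi=\delta_1(1-\phi_1)W_1$ and

$$
V_2^\phi=(1-\tau)V^\phi+\frac{1-\tau}{\tau}\Big[E\{(N^\phi)^{\otimes2}\}-\pi^{-1}(EN^\phi)^{\otimes2}\Big].
\tag{4.1}
$$

**Theorem 4.1.** *Theorems 2.1 and 2.2 hold for $(S_1^\phi,S_2^\phi)$, with $(\tau,V^\phi,V_2^\phi)$ in place of $(\rho,V,V_2)$.*

**Remark.** Theorem 4.1 of [6] has (4.1) without the factor $\pi^{-1}$. The factor is needed because $\hat\tau$ is computed from the failures alone. For $\tau<1$, the two formulas agree only if $\pi=1$ or $EN^\phi=0$.

*Proof.* Identity (2.4) becomes $\hat\tau S_2^\phi=(1-\hat\tau)S_1^\phi-Q^\phi$, where $Q^\phi=\sum_i\delta_i(\xi_i-\hat\tau)R_i$. Formula (2.5) applies to $S_1^\phi$, with $\tau$ and $\phi_i\delta_i$ in place of $\rho$ and $\delta_i$.

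Take $\mu=E(\delta_1W_1)/\pi=EN^\phi/\pi$ and $q_i=(\xi_i-\tau)\delta_i(W_i-\mu)$. Since $\sum_i\delta_i(\xi_i-\hat\tau)=0$, at $\beta_0$ we have

$$
Q^\phi-\sum_iq_i=\sum_i(\xi_i-\tau)\delta_i\Delta_i-(\hat\tau-\tau)\sum_i\delta_i(R_i-\mu).
$$

This is $o_p(n^{1/2})$ for the same reasons as (2.6). In (2.7), the matrix $V$ becomes $V^\phi$, and $V+V_{CZ}$ becomes $E\{\delta_1(W_1-\mu)^{\otimes2}\}$. The latter equals $V^\phi$ plus the bracket in (4.1). The bracket is $\pi\operatorname{Var}(N^\phi\mid\delta_1=1)$, so it is nonnegative definite.

Lemma 1 does not involve the failure indicators. In Lemma 2, the additional factors $\delta_i$ are constants in $\{0,1\}$ once the full data are fixed, so the same bounds hold. The proof of Theorem 2.2 now applies without further change. □

## 5. Discussions

The usual obstacle to working on $[0,\infty)$ is that $\bar Z$ need not converge uniformly where the risk sets become small. In (2.5) and (2.6), its error is measured only at a subject's own observation time. The population risk set at that time has positive probability almost surely, and the error is bounded. This is why Section 2 needs no tail estimate, no bound on the variation of the covariates and no continuity of the censoring distribution.

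The argument does rely on bounded covariates and on the $\xi_i$ being independent of the full data, both of which are assumed in [6]. As in that paper, optimality refers to the family $S_1+DS_2$, and no claim of semiparametric efficiency is made. The cumulative hazard estimators of [6] have not been considered here.
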